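\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cl}[1]{\lceil #1\rceil}

\begin{document}
\title{Near-Optimal Lengths and Key Sizes for Sequential Private Variable-Length Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user requests $K$ out of $N$ files of $F$ bits, one per time slot. The files are correlated with a private attribute $X$ that takes $m$ values. The encoder knows $X$, sees each file when it is requested, and shares a uniform key with the user. Its messages must allow zero-error decoding and be independent of $X$. We bound the minimum average length in terms of two linear programs, with values $\A$ and $\B$. With a key of size $m$, the length $\A$ is achievable, and it is optimal when each file determines $X$. It can be smaller than the bound of Zamani, Oechtering, G\"und\"uz and Skoglund by a factor arbitrarily close to $m$. For every source and every key size the length is at least $\B$, and $\B$ is achievable with a key of $O(\log F)$ bits. These achievability statements hold up to $O(\log F)$ bits for fixed $m,K,N$. For some sources, one key bit beyond $\log m$ divides the optimal length by almost $m$. Finally, for fixed even $m$ and $N=K$, as $K,F\to\infty$, a key of $(1+o(1))K\log F$ bits is sufficient for all sources, and necessary for some, to come within $O(\log F)$ bits per slot of $\B$.
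\end{abstract}

\section{Introduction}
A server holds files $Y_1,\ldots,Y_N$ of $F$ bits each, jointly distributed with a private attribute $X$ that takes $m$ values. A user asks for $K$ of them, one in each time slot, and an encoder must answer each request before it learns the next. The encoder and the user share a secret key with $T$ values. The answers travel over a public link, so they are required to be independent of $X$. We wish to find the smallest average length $\Lb(P,T)$ that can be guaranteed for all demands, where $P$ is the law of the source.

This problem was posed in \cite{zogs}. The scheme given there hides $X$ with a one-time pad. In slot $i$ it sends a variable $U_i^*$ of least entropy such that $(U_1^*,\ldots,U_i^*)$ is independent of $X$ and, together with $X$, determines the requested file. The main result \cite[Theorem~1]{zogs} reads
\begin{equation}\label{old}
\Lb(P,m)\le\sum_{i=1}^K\cl{H(U_i^*)}+\cl{\log m},
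\end{equation}
for the worst demands. It is accompanied by the converse $\max_xH(Y_{d_1},\ldots,Y_{d_K}|X=x)$, where $d_i$ is the $i$-th demand. These two bounds can differ in the leading term as $F$ grows.

Perfect secrecy goes back to Shannon \cite{shannon}, and its zero-delay version, in which the whole source is secret, is treated in \cite{kaspi}. In \cite{borz}, disclosure under perfect privacy is reduced to a linear program. Compression of one file with a private attribute is studied in \cite{sbp,sp}, where the pad is combined with the Functional Representation Lemma (FRL). A functional representation of least entropy is a minimum entropy coupling. It can be approximated within a constant number of bits \cite{li,profile}, and within any accuracy in polynomial time for fixed $m$ \cite{ptas}. The profile, or information spectrum, lower bound of \cite{profile,sy} is within $1.22$ bits of it. In \cite{zs}, these results are used to improve private delivery with a non-sequential encoder. The entropy of one seed that realizes several uses of a channel is studied in \cite{maniches}; that seed is drawn in advance, whereas our messages are produced slot by slot. To our knowledge, \eqref{old} and its slot-by-slot evaluation with these couplings are the best available bounds for the sequential problem.

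In this paper we show that even exact entropy minimization in each slot can lose a factor of almost $m$, and we give bounds that are tight in the leading term. Theorem~\ref{th1} keeps the key size $m$ and replaces the sum in \eqref{old} by the value $\A$ of a linear program, plus logarithmic terms. Theorem~\ref{th2} uses a somewhat larger key and achieves the value $\B$ of a second program, up to $\log F+5$ bits per slot and a one-time term. Theorem~\ref{th3} shows that $\B$ is a lower bound for every source and key size, and that $\A$ is a lower bound at key size $m$ when each file determines $X$. Theorem~\ref{th4} shows that, in the worst case over sources, the key in Theorem~\ref{th2} has the right leading term when $K$ and $F$ are large. For a single slot, the additive terms of \cite{zs} are smaller than ours; the gains begin at $K=2$.

Several tools are borrowed. The program for $\A$ is a multicausal transport problem in the sense of \cite{akp}, and for $N=K=1$ its value is the profile bound. The sparsity of extreme couplings is used in \cite{profile}. The proof of Theorem~\ref{th2} uses Shannon's random cipher \cite{shannon}, homophonic substitution \cite{jkm}, soft covering \cite{wyner}, and a minimum-ratio acceptance rule as in \cite{ye}. Lemma~\ref{elim} is the elimination technique of \cite{ahlswede}.

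\section{System Model and Problem Formulation}
Logarithms are in base $2$, and $[n]=\{1,\ldots,n\}$. Let $P$ be the joint law of $(X,Y_1,\ldots,Y_N)$. The attribute $X$ has support $\mathcal X=[m]$ with $m\ge2$, and each file lies in $\mathcal Y=\{0,1\}^F$ with $F\ge1$. The key $W$ is uniform on $[T]$ and independent of the source. A demand vector $d=(d_1,\ldots,d_K)$ has distinct entries in $[N]$. We write $d^i=(d_1,\ldots,d_i)$ and $Y_{d^i}=(Y_{d_1},\ldots,Y_{d_i})$, and we let
\[
p_x(y|d^i,y^{i-1})=\Pb(Y_{d_i}=y\,|\,X=x,\,Y_{d^{i-1}}=y^{i-1}).
\]

In slot $i$ the encoder forms a binary string $C_i$ from $X$, $W$, $d^i$, $Y_{d^i}$ and private randomness. Hence, given $(X,Y_{d^i})$, the pair $(W,C^i)$ is independent of the other files, and its law depends on $d$ only through $d^i$. We call this property \emph{causality}. A \emph{code} must satisfy three conditions for every $d$.
\begin{itemize}
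\item It is \emph{prefix-free}: given $d^i$ and $C^{i-1}$, the possible values of $C_i$ form a prefix-free set.
\item It is \emph{lossless}: $Y_{d_i}$ is a function of $(W,d^i,C^i)$.
\item It is \emph{perfectly private}: $I(C_1,\ldots,C_K;X)=0$.
\end{itemize}
As in \cite{zogs}, the quantity of interest is
\begin{equation}\label{problem}
\Lb(P,T)=\inf_{\text{codes}}\ \max_{d,\,w}\ \E\Big[\sum_{i=1}^K|C_i|\,\Big|\,W=w\Big].
\end{equation}
Throughout, we use the abbreviations
\begin{gather*}
G=F+\cl{\log m},\qquad \epsilon=\frac1{3KG},\\
\eta(T)=2\log(KG)+\log\log(TN^K)+8 .
\end{gather*}

\begin{remark}
The adversary may know the demands, and it sees where each message ends. The pad for $X$, and anything else sent at the start, is part of $C_1$.
\end{remark}
\begin{remark}\label{restrict}
Theorems~\ref{th1}--\ref{th3} hold, with the same proofs, if $d$ is restricted to any nonempty set of demand vectors.
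\end{remark}

\section{Main Results}
We first give two upper bounds on \eqref{problem} and then the converses. Both schemes may, with small probability, switch to a fixed-length code. That code is based on the FRL, which we recall.

\begin{lemma}[FRL {\cite[Lemma~1]{sbp}}]\label{frl}
If $X$ and $Y$ have finite alphabets $\mathcal X$ and $\mathcal Y$, there is a variable $U$, independent of $X$ and with at most $|\mathcal X|(|\mathcal Y|-1)+1$ values, such that $Y$ is a function of $(X,U)$.
\end{lemma}

\begin{lemma}\label{complete}
Suppose that the user knows $X$ and that everything sent so far is independent of $X$. Then each remaining demand can be served with $G$ bits, with no key and with perfect privacy.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{frl} to the conditional law of $(X,Y_{d_i})$ given the transcript so far. Draw $U$ given $X$, $Y_{d_i}$ and the transcript, and send it with $G$ bits. The extended transcript is independent of $X$, so the step can be repeated.
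\end{proof}

The next lemma turns a bound on average into a bound for every key value.

\begin{lemma}\label{elim}
Consider a random code with key size $T\ge2$. Suppose that every realization has average length at most $7KG$ for every $(d,w)$. Suppose also that for every $d$ the length, averaged over the code and the key as well, is at most $\alpha$. Then $\Lb(P,T)\le\alpha+\eta(T)$.
\end{lemma}
\begin{proof}
Let $n=\cl{(7KG)^2\ln(TN^K)}$. Draw $n$ independent copies of the code, and in each copy shift the key by an independent uniform constant modulo $T$. For fixed $(d,w)$, the $n$ average lengths are independent, lie in $[0,7KG]$, and have mean at most $\alpha$. By Hoeffding's inequality, their arithmetic mean exceeds $\alpha+1$ with probability at most $(TN^K)^{-2}$. Hence some choice of the copies is good for all $(d,w)$. The encoder picks one of these copies uniformly, announces its index, and uses it. The result is a code, and $1+\cl{\log n}\le\eta(T)$.
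\end{proof}

We now define the first program. A vector $u\in\mathcal Y^{\mathcal X}$ lists one file $u(x)$ for each value of the attribute. A \emph{node} is a pair $\nu=(d^i,u_1,\ldots,u_{i-1})$ such that, for every $x$, the sequence $u_1(x),\ldots,u_{i-1}(x)$ is a possible value of $Y_{d^{i-1}}$ given $X=x$. Put
\begin{align*}
p_{\nu,x}&=p_x(\,\cdot\,|d^i,u_1(x),\ldots,u_{i-1}(x)),\\
\imath_\nu(u)&=\max_x\log\frac1{p_{\nu,x}(u(x))}.
\end{align*}
A \emph{sequential coupling} $\pi$ assigns to each node a coupling $\pi_\nu$ of the laws $p_{\nu,x}$, $x\in\mathcal X$. For given $d$, it generates $U_i\sim\pi_{\nu_i}$ at the node $\nu_i=(d^i,U^{i-1})$. Define
\begin{equation}\label{defA}
\A=\min_\pi\max_d\ \E\sum_{i=1}^K\imath_{\nu_i}(U_i).
\end{equation}
This is a finite linear program in the probabilities of the paths $u^i$.

An optimal $\pi_\nu$ may have large entropy, so we replace it by a sparse measure. Let $\Theta=\min\{m,\,108(KG)^3\}$.

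\begin{lemma}\label{sparse}
For every node $\nu$ and coupling $\pi_\nu$, there is a random nonnegative measure $\hat\pi_\nu$ on $\mathcal Y^{\mathcal X}$ such that:
\begin{enumerate}
\item its $x$-th marginal is at most $p_{\nu,x}$, for every $x$;
\item $\E\hat\pi_\nu\le\pi_\nu$, and its expected mass is at least $1-3\epsilon$;
\item $\sum_{u:\hat\pi_\nu(u)>0}2^{-\imath_\nu(u)}\le\Theta$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~A. We can now state the bound for the key size used in \eqref{old}.

\begin{theorem}\label{th1}
For every source $P$,
\begin{equation}\label{b1}
\Lb(P,m)\le\A+K\big(\log(1+\Theta)+2\big)+\cl{\log m}+\eta(m).
\end{equation}
\end{theorem}
\begin{proof}[Sketch of proof]
Appendix~A contains the full proof. After padding $X$, the encoder sends a vector $u$ whose $X$-th entry is the requested file. It chooses $u$ so that its law is $\hat\pi_\nu$ for every value of $X$. By Lemma~\ref{sparse}, $u$ can be described with about $\imath_\nu(u)+\log(1+\Theta)$ bits. On the missing mass, the encoder switches to Lemma~\ref{complete}.
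\end{proof}

The second program keeps track of lengths only. A \emph{history} is a tuple $h=(x,d^i,y^{i-1},s^{i-1})$, where the $s_j$ are nonnegative integers. Write $p_h=p_x(\cdot|d^i,y^{i-1})$. A \emph{length plan} is a family of kernels $\kappa(s|h,y)$ on the nonnegative integers. It generates $S_i$ from the history $(X,d^i,Y_{d^{i-1}},S^{i-1})$ and the file $Y_{d_i}$. We require that $S^K$ be independent of $X$ for every $d$, and that
\begin{equation}\label{kraft}
\sum_{y:\,p_h(y)>0}\ \sum_s\kappa(s|h,y)\,2^{-s}\le1
\end{equation}
for every history of positive probability. The constant plan $S_i=F$ is feasible. Define
\begin{equation}\label{defB}
\B=\inf_\kappa\max_d\ \E\sum_{i=1}^KS_i .
\end{equation}
The objective and the constraints are linear in the products of the kernels along paths.

\begin{theorem}\label{th2}
Let $Q\in[F]$, and let $T$ be a multiple of $m$ with
\begin{equation}\label{key}
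T\ge m\,(4Q)^K(4KG)^4\log(2N).
\end{equation}
Then, for every source $P$,
\begin{equation}\label{b2}
\Lb(P,T)\le\B+K\Big(\frac FQ+\log Q+4\Big)+\cl{\log m}+\eta(T).
\end{equation}
\end{theorem}
\begin{proof}[Sketch of proof]
Appendix~B contains the full proof. We round the lengths of a plan to $Q$ levels and realize the plan by a random codebook. Each file receives enough codewords that no transcript is much more likely than a uniform one with the same lengths. The part of the key not spent on $X$ selects a codebook. Under \eqref{key}, the transcript then has almost the same law for all $x$. A rejection step makes these laws exactly equal.
\end{proof}

Next we prove the converses.

\begin{theorem}\label{th3}
(a) For every source and every $T$,
\[
\Lb(P,T)\ge\B\ge\max_{d,x}H(Y_{d^K}|X=x)\ge\A/m .
\]
(b) If $Y_{d_i}$ is a function of $(X,d^i,C^i)$ for all $d$ and $i$, then the code has average length at least $\A$ for some $d$.

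\noindent(c) If $X$ is a function of each file, then $\Lb(P,m)\ge\A$.
\end{theorem}
\begin{proof}
(a) Take any code and fix possible values $(x,w,c^{i-1})$. Different values of $Y_{d_i}$ produce disjoint sets of messages, and the union of these sets is prefix-free. Kraft's inequality gives
\begin{equation}\label{kraft2}
\sum_y\E\big[2^{-|C_i|}\,\big|\,x,w,c^{i-1},Y_{d_i}=y\big]\le1,
\end{equation}
where $y$ ranges over the possible files. Let $S_i=|C_i|$, and let $\kappa(\cdot|h,y)$ be its law given the history $h$ and $Y_{d_i}=y$. By causality, these kernels generate the true joint law of the lengths and the source. Also by causality, the law of $(W,C^{i-1})$ given $(h,y)$ does not depend on $y$. Averaging \eqref{kraft2} over this law gives \eqref{kraft}. Privacy makes $S^K$ independent of $X$. So $\kappa$ is a length plan, and $\Lb(P,T)\ge\B$.

For any plan, Jensen's inequality gives $\E[S_i|h,y]\ge-\log\E[2^{-S_i}|h,y]$. By \eqref{kraft} and Gibbs' inequality, $\E[S_i|h]\ge H(p_h)$. Summing over $i$ given $X=x$ yields the second inequality, since the law of $S^K$ does not depend on $x$. The third follows by bounding the maximum in $\imath_\nu$ by the sum over $x$.

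(b) Let $U_i(x)$ be the file decoded from $(x,d^i,C^i)$. Fix a possible value $c^{i-1}$; it determines a node $\nu$. Given $X=x$ and $c^{i-1}$, we have $U_i(x)=Y_{d_i}$, and this file has law $p_{\nu,x}$ by causality. By privacy, the law of $C_i$ given $c^{i-1}$ is unchanged by conditioning on $X=x$. Hence the law of $U_i$ given $c^{i-1}$ is a coupling of the $p_{\nu,x}$, and
\[
\Pb(c_i|c^{i-1})\le p_{\nu,x}(u_i(x))\quad\text{for all }x .
\]
Averaging these couplings over the $c^{i-1}$ that lead to the same node gives a sequential coupling. For every $d$, its cost satisfies
\begin{equation}\label{ent}
\E\sum_i\imath_{\nu_i}(U_i)\le H(C^K)\le\E\sum_i|C_i| .
\end{equation}

(c) Fix a possible value $c^i$. Each of the $m$ keys decodes it to at most one value of $X$. By privacy, all $m$ values of $X$ remain possible. So each value corresponds to exactly one key, and $(X,C^i)$ determines $W$. Now (b) applies.
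\end{proof}

\begin{remark}
The first inequality in \eqref{ent} also applies with the variables $U_i^*$ of \eqref{old} in place of the messages. Thus $\A\le\max_d\sum_iH(U_i^*)$, and the leading term of \eqref{b1} never exceeds that of \eqref{old}. Part (a) strengthens \cite[Theorem~2]{zogs}.
\end{remark}
\begin{remark}
Replacing $S_i$ by $\min\{S_i,F\}+1$ preserves \eqref{kraft}, after averaging over the old lengths as in the proof of (a). Hence $\B$ is within $K$ bits of the value of a finite linear program. Neither program is claimed to have size polynomial in $KF$.
\end{remark}
\begin{remark}
Suppose that the messages need only be prefix-free for each fixed key. Then $\B$ is still a lower bound, since \eqref{kraft2} uses no more than this. The term $\log Q$ can then be dropped from \eqref{b2}; see Appendix~B. With $Q=F$, the gap is at most $5$ bits per slot, plus $\cl{\log m}+\eta(T)$.
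\end{remark}

Theorem~\ref{th2} spends about $\log m+K\log Q$ key bits to reduce the excess length to order $KF/Q$, plus logarithmic terms. The next result shows that this trade-off is of the right order in the worst case.

\begin{theorem}\label{th4}
Let $m$ be even, $N=K\ge2$, $n\ge1$, and $F\ge n+2\cl{\log n}+\cl{\log m}$. There is a source such that, for every $T$,
\begin{align*}
\Lb(P,T)\ge\B&+\frac{(K-1)n}{144}\Big(\frac m{2T}\Big)^{1/(K-1)}\\
&-2K\big(\cl{\log n}+1\big).
\end{align*}
\end{theorem}
\begin{proof}[Sketch of proof]
Appendix~C contains the full proof. For half of the values of $X$, each file announces the size of the next one. For the other half, the next size is unpredictable. A short private code must therefore have lengths that the adversary cannot predict but that the user sometimes can. Each such length reveals information about the key.
\end{proof}

\begin{corollary}\label{cor}
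(i) Fix $m,K,N$ and let $F\to\infty$. Uniformly over the sources in which each file determines $X$,
\[
\Lb(P,m)=\A+O(\log F).
\]
There are key sizes $T_F$ with $\log T_F=O(\log F)$ such that, uniformly over all sources,
\[
\Lb(P,T_F)=\B+O(\log F).
\]
(ii) Fix an even $m$, let $N=K$, and let $K,F\to\infty$. To have $\Lb(P,T)\le\B+O(K\log F)$ for all sources, a key of $(1+o(1))K\log F$ bits is sufficient, and $(1-o(1))K\log F$ bits are necessary.
\end{corollary}
\begin{proof}
For (i) and the sufficiency in (ii), combine Theorems~\ref{th1}--\ref{th3}, with $Q=F$ and the least multiple of $m$ satisfying \eqref{key}. For the necessity, Theorem~\ref{th4} with $n=\lfloor F/2\rfloor$ gives $\log(2T/m)\ge(K-1)(\log F-\log\log F-O(1))$.
\end{proof}

We do not determine the leading term for every pair of a source and a key size. In particular, when $T=m$ and the files do not determine $X$, our bounds leave the range between $\B$ and $\A$.

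We now compare the bounds in examples. In the first two, $N=K=2$, the variables $J\in\{0,\ldots,m\}$ and $E\in\{0,1\}$ are specified below, and $Z$ is a uniform $n$-bit string independent of $(X,J,E)$. The files are
\[
Y_1=(X,J),\qquad Y_2=(X,E,EZ),
\]
where $EZ$ is the zero string if $E=0$. We take $F=n+O(1)$ and let $n\to\infty$ with everything else fixed.

\begin{example}[Slot-by-slot minimization]
Let $J$ be independent of $X$, with distinct positive probabilities on $[m]$. Let $\beta$ be the largest of them; it can be arbitrarily close to $1/m$. Let $E=\mathbf 1\{J=X\}$.

For $d=(1,2)$, the least possible $H(U_1^*)$ is $H(J)$. Equality forces the decoding map for each $x$ to be a probability-preserving bijection. These maps coincide because the probabilities are distinct, so $U_1^*$ is a relabeling of $J$. Given $J=j$, the variable $U_2^*$ is independent of $X$ and determines $Z$ when $X=j$. Thus $H(U_2^*|U_1^*)\ge n$, and the right side of \eqref{old} is at least $n$. The greedy coupling used in \cite{zs} also gives $U_1^*=J$.

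Instead, couple the first requested file so that the $m$ events ``$E=1$ under attribute $x$'' are nested. This is possible for both orders of the demands. The union of these events has probability $\beta$, so $\A\le\beta n+O(1)$. Theorem~\ref{th1} gives $\Lb(P,m)\le\beta n+O(\log n)$, which improves \eqref{old} by a factor of almost $m$.
\end{example}

\begin{example}[One more key bit]
Fix $\delta\in(0,1)$ and put $\gamma=\delta^{m-1}$. Given $X=x$, let $J\sim\mathrm{Bern}(\delta^{m-x})$ and then $E\sim\mathrm{Bern}(J\delta^{x-1})$. Then $\Pb(E=1|X=x)=\gamma$ for every $x$. With $T=2m$, pad $X$ and $J$, send $E$ in the clear, and append $Z$ if $E=1$. This gives
\[
\Lb(P,2m)\le\gamma n+\cl{\log m}+2 .
\]
Now take $d=(1,2)$ and any sequential coupling, and let $J(x)$ be the value of $J$ in $U_1(x)$. Given $U_1$, the expected cost of the second slot is at least
\[
n\max_xJ(x)\delta^{x-1}\ge n\sum_xJ(x)(\delta^{x-1}-\delta^x).
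\]
Taking expectations and using Theorem~\ref{th3}(c), we obtain
\[
\Lb(P,m)\ge\A\ge m(1-\delta)\gamma n .
\]
So one extra key bit divides the optimal length by almost $m$ when $\delta$ is small. No larger factor is possible in the leading term, because $\A\le m\B$. The example also shows that, at $T=m$, the converse of \cite{zogs} can be loose by a factor of almost $m$.
\end{example}

\begin{example}
In \cite[Example~1]{zogs}, $X$ is binary, and the files are uniform if $X=1$ and zero otherwise. The limit of $\Lb(P,2)/F$ is placed there between $K$ and $K(K+1)/2$. The pad and Lemma~\ref{complete} already give $\Lb(P,2)\le K(F+1)+1$, so the limit is $K$.
\end{example}

\subsection{Application: Cache-aided networks with sequential encoder}
In the cache-aided setting of \cite{zogs}, there are $K$ users, each with a cache of $MF$ bits, and all of them share the key with the encoder. Suppose that $p=KM/N$ is an integer in $[K-1]$ and that $\binom Kp$ divides $F$. Once the demands $d$ are known, the server of \cite{mn} produces $K'=\binom K{p+1}$ blocks of $F'=F/\binom Kp$ bits, from which each user can decode its file using its cache. The encoder holds one block at a time and can read its earlier messages. Let $P^d$ be the joint law of $X$ and the blocks, and define $\A$ and $\B$ for $P^d$ with the blocks in their fixed order.

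\begin{corollary}
Replace $(N,K,F,P)$ by $(K',K',F',P^d)$. For each $d$, lossless and perfectly private delivery is possible with average length arbitrarily close to the right side of \eqref{b1} if $T=m$, and to that of \eqref{b2} under the conditions of Theorem~\ref{th2}.
\end{corollary}
\begin{proof}
Treat the blocks as files and use Remark~\ref{restrict}. In both schemes, the encoder can recompute its state from $X$, the key and its earlier messages. Every user decodes all the blocks and then uses its cache.
\end{proof}
We claim no converse here, since a different placement may do better.

\section*{Appendix A}
We use the following Chernoff bound. If $\Sigma$ is a sum of independent variables in $[0,a]$ and has mean $\mu$, then
\begin{equation}\label{chern}
\Pb(|\Sigma-\mu|>\epsilon\mu)\le2\exp\big(-\epsilon^2\mu/(3a)\big).
\end{equation}

\subsection*{Proof of Lemma~\ref{sparse}:}
We omit the subscript $\nu$.

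Suppose first that $\Theta=m$. Write $\pi$ as a convex combination of vertices of the polytope of couplings, and let $\hat\pi$ be a random vertex with mean $\pi$. Properties 1) and 2) are immediate. The constraint matrix has a row for each pair $(x,y)$ with $p_x(y)>0$. The column of $u$ has ones in the rows $(x,u(x))$. At a vertex, the columns in the support are linearly independent, so they contain a nonsingular square submatrix using all of them. A nonzero term of its determinant assigns to each $u$ in the support a distinct row $(x,u(x))$. Since $2^{-\imath(u)}\le p_x(u(x))$, the sum in 3) is at most $\sum_{x,y}p_x(y)=m$.

Otherwise, let $t=3\epsilon^{-3}=81(KG)^3$. For $u$ in the support of $\pi$, put
\[
a(u)=\max\{\pi(u),\,2^{-\imath(u)}/t\}.
\]
Independently for each $u$, give it weight $a(u)$ with probability $\pi(u)/a(u)$, and weight zero otherwise. The total weight of $\{u:u(x)=y\}$ has mean $p_x(y)$. Each of its summands is either constant or at most $p_x(y)/t$, and a constant can be split into pieces of at most that size. By \eqref{chern}, all these totals are within a factor $1\pm\epsilon$ of their means, except with probability at most
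\[
2m2^Fe^{-1/\epsilon}\le2^{G+1}e^{-3KG}\le\epsilon .
\]
On the exceptional event let $\hat\pi=0$. Otherwise let $\hat\pi$ be the weights divided by $1+\epsilon$. Then 1) holds and $\E\hat\pi\le\pi$. The expected mass is at least $(1-\epsilon)^2/(1+\epsilon)\ge1-3\epsilon$. Finally, $2^{-\imath(u)}\le t\,a(u)$, so the sum in 3) is at most $t(1+\epsilon)\le108(KG)^3$. \qed

\subsection*{Proof of Theorem~\ref{th1}:}
Let $\pi$ attain \eqref{defA}. Draw $\hat\pi_\nu$ from Lemma~\ref{sparse} independently at all nodes. Each realization defines a code as follows.

The encoder first sends $X+W\bmod m$ with $\cl{\log m}$ bits. This is independent of the source, and the user recovers $X$. At node $\nu$, assign a word of length $\cl{\imath_\nu(u)+\log(1+\Theta)}$ to each $u$ in the support of $\hat\pi_\nu$. Assign a word of length $\cl{\log(1+\Theta)}$ to an escape symbol. By property 3), these words can be chosen prefix-free.

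If $X=x$ and $Y_{d_i}=y$, the encoder sends each $u$ with $u(x)=y$ with probability $\hat\pi_\nu(u)/p_{\nu,x}(y)$. These probabilities sum to at most one by property 1). The user outputs $u(x)$, and $u$ is appended to the node. With the remaining probability, the encoder sends the escape symbol, and serves this and all later demands by Lemma~\ref{complete}.

Given $X=x$ and a transcript without escape, the earlier files are $u_1(x),\ldots,u_{i-1}(x)$. By causality, $Y_{d_i}$ then has law $p_{\nu,x}$. So $u$ is sent with probability $\hat\pi_\nu(u)$, whatever the value of $x$. The escape probability does not depend on $x$ either. Hence the code is perfectly private.

Fix $d$. A path $u^i$ is sent with probability $\prod_{j\le i}\hat\pi_{\nu_j}(u_j)$. By independence across nodes and property 2), the mean of this product is at most $\prod_{j\le i}\pi_{\nu_j}(u_j)$. So the terms $\imath_\nu(u)$ contribute at most $\A$ on average. The mean probability of an escape is at most $3K\epsilon=1/G$, so Lemma~\ref{complete} contributes at most $K$ bits on average. The length, averaged over the code, is therefore at most
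\[
\alpha=\A+K\big(\log(1+\Theta)+2\big)+\cl{\log m}.
\]

It remains to bound the length of each realization. By property 1), $\hat\pi_\nu\{\imath_\nu>s\}\le m2^F2^{-s}\le2^{G-s}$. Integrating over $s$ gives $\sum_u\hat\pi_\nu(u)\imath_\nu(u)\le G+2$. Also $\log(1+\Theta)\le G$. Apart from the pad, each slot thus has average length at most $3G+3$, for every key. The total is at most $7KG$, and Lemma~\ref{elim} gives \eqref{b1}. \qed

\section*{Appendix B}
\subsection*{Proof of Theorem~\ref{th2}:}
Fix $\xi>0$ and a length plan $\kappa$ with value at most $\B+\xi$. Let
\[
\mathcal R=\{\lfloor jF/Q\rfloor:j\in[Q]\}.
\]
This is a set of $Q$ positive integers with largest element $F$. Let $\rho(s)$ be the least element of $\mathcal R$ that is at least $\min\{s,F\}$. Then $\rho(s)\le s+F/Q$. Put $R_i=\rho(S_i)$.

\emph{Step 1: A random table for one history.}
Fix a history $h$ of positive probability, and let $y$ range over the support of $p_h$. Put $a_{y,r}=\sum_{s:\rho(s)=r}\kappa(s|h,y)$. The array $a$ lies in the polytope
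\[
z\ge0,\qquad\sum_rz_{y,r}=1,\qquad\sum_yz_{y,r}\le\Big\lceil\sum_ya_{y,r}\Big\rceil .
\]
Its constraint matrix is the incidence matrix of a bipartite graph, which is totally unimodular. So its vertices are integral. A random vertex with mean $a$ assigns a level $r(y)$ to every $y$. Draw $\sigma(y)$ from $\kappa(\cdot|h,y)$ conditioned on $\rho(\sigma(y))=r(y)$. Then $\sigma(y)$ has law $\kappa(\cdot|h,y)$.

At most $2^F$ files have level $F$. If $\rho(s)=r<F$, then $s\le r$. Therefore \eqref{kraft} gives
\[
\sum_y2^{-r(y)}\le1+\sum_{r\in\mathcal R,\,r<F}\Big(\sum_ya_{y,r}+1\Big)2^{-r}\le3 .
\]
Give each $y$ a set of $\cl{p_h(y)2^{r(y)}}$ words of length $r(y)+2$. The Kraft sum of all these words is at most
\[
\tfrac14\sum_y\big(p_h(y)+2^{-r(y)}\big)\le1 .
\]
So they can be chosen distinct and prefix-free. Finally, draw one uniform string of $F+2$ bits, and add its initial segment of the appropriate length to each word modulo $2$. This keeps the words distinct and prefix-free, and makes each of them uniform given $\sigma$. The map $\sigma$ and the sets of words form the \emph{table} of $h$.

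\emph{Step 2: Codebooks.}
A codebook $\omega$ consists of independent tables, one for each history of positive probability. In slot $i$ it is used as follows. Look up the table of the current history, set $s_i=\sigma(Y_{d_i})$, and pick a word $b_i$ uniformly from the set of $Y_{d_i}$. A user who knows $\omega$ and $X$ recovers $Y_{d_i}$ and $s_i$, and hence the next history.

Let $q^\omega_x(b^i)$ be the probability of the words $b^i$ given $X=x$, where the dependence on $d^i$ is suppressed. Write $|b_j|=r_j+2$. Tables used in different slots are independent. So, after averaging over $\omega$, the $s_j$ follow the plan, and the words are independent and uniform given the $s_j$. As $R^i$ is independent of $X$,
\begin{equation}\label{mean}
\E\,q^\omega_x(b^i)=q(b^i):=\Pb(R^i=r^i)\prod_{j\le i}2^{-r_j-2}
\end{equation}
for every $x$. For fixed $\omega$ and $x$, the words determine the files. Each slot contributes a factor $p_h(y)/\cl{p_h(y)2^{r_j}}$, so
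\begin{equation}\label{cap}
q^\omega_x(b^i)\le\prod_{j\le i}2^{-r_j}.
\end{equation}

\emph{Step 3: Almost equal laws.}
Write $T=m\tau$ and $W=(W_0,W_1)$, with $W_0$ and $W_1$ independent and uniform on $[m]$ and $[\tau]$. Draw independent codebooks $\omega_1,\ldots,\omega_\tau$, and put $\bar q_x=\tau^{-1}\sum_vq_x^{\omega_v}$.

Call $b^i$ \emph{regular} if $\Pb(R^i=r^i)\ge\epsilon Q^{-K}$. Prefixes of regular sequences are regular. The irregular sequences $b^K$ have total $q$-probability at most $\epsilon$. For regular $b^i$, the ratio of \eqref{mean} to the bound in \eqref{cap} is at least $\epsilon(4Q)^{-K}$. By \eqref{chern} and \eqref{key}, the inequalities
\begin{equation}\label{close}
(1-\epsilon)q(b^i)\le\bar q_x(b^i)\le(1+\epsilon)q(b^i)
\end{equation}
fail with probability at most
\[
2\exp\big(-\epsilon^3\tau(4Q)^{-K}/3\big)\le2e^{-3KG\log(2N)} .
\]
There are at most $Km(N2^{F+3})^K$ triples $(x,d^i,b^i)$. Since $G\ge2$, the logarithm of twice this number is at most
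\[
K(G+4+\log N)\le3KG\log(2N).
\]
By the union bound, we can fix codebooks for which \eqref{close} holds for all $x$, all $d^i$ and all regular $b^i$.

\emph{Step 4: Exactly equal laws.}
The encoder first sends $X+W_0\bmod m$, which is independent of the source and of $W_1$. It then generates words with the codebook $\omega_{W_1}$. Put
\[
\lambda(b_i|b^{i-1})=\min_x\bar q_x(b_i|b^{i-1}).
\]
The encoder accepts $b_i$ with probability $\lambda(b_i|b^{i-1})/\bar q_X(b_i|b^{i-1})$. An accepted sequence has positive probability under every $\bar q_x$, so the next conditional laws are well defined. If $b_i$ is accepted, the encoder sends a header giving $r_i$, followed by $b_i$. Otherwise it sends an escape header, and serves this and all later demands by Lemma~\ref{complete}. Headers have $\cl{\log(Q+1)}\le\log Q+1$ bits. The code is prefix-free and lossless.

The acceptance probabilities depend only on $X$, the demands and the words. Hence, given $X=x$, the probability that $b^i$ is generated and entirely accepted is
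\[
\bar q_x(b^i)\prod_{j\le i}\frac{\lambda(b_j|b^{j-1})}{\bar q_x(b_j|b^{j-1})}=\prod_{j\le i}\lambda(b_j|b^{j-1}).
\]
This does not depend on $x$. The probability that $b^{i-1}$ is followed by an escape is a difference of such terms, so it does not depend on $x$ either. With Lemma~\ref{complete}, this proves perfect privacy.

\emph{Step 5: The length.}
For regular $b^K$, \eqref{close} gives
\[
\lambda(b_j|b^{j-1})\ge\frac{1-\epsilon}{1+\epsilon}\,q(b_j|b^{j-1})\ge(1-2\epsilon)\,q(b_j|b^{j-1}).
\]
So the law of the transcript after the pad dominates the measure $q'$ that equals $(1-2\epsilon)^Kq$ on regular sequences and zero elsewhere. The mass of $q'$ is at least
\[
(1-2\epsilon)^K(1-\epsilon)\ge1-3K\epsilon=1-1/G .
\]
Charge $\log Q+3$ bits to every slot. What is left is at most $r_i$ bits in an accepted slot, and at most $G$ bits in any slot. The part $q'\le q$ contributes at most $\E\sum_iR_i\le\B+\xi+KF/Q$. The rest of the law contributes at most $KG/G=K$. For every $d$, the length averaged over the key is thus at most
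\[
\B+\xi+K(F/Q+\log Q+4)+\cl{\log m}.
\]
Every transcript has at most $7KG$ bits. Apply Lemma~\ref{elim} to this single code and let $\xi\to0$ to obtain \eqref{b2}.

The words of each table are prefix-free. So if the messages need only be prefix-free for each key, a one-bit header that signals an escape is enough. This removes the term $\log Q$. \qed

\section*{Appendix C}
\subsection*{Proof of Theorem~\ref{th4}:}
Let $X=(X_0,X')$ be uniform on $\{0,1\}\times[m/2]$. Let $V_1,\ldots,V_{K+1}$ be independent, uniform on $[n]$, and independent of $X$. Given these variables, let $Z_1,\ldots,Z_K$ be independent, with $Z_i$ a uniform string of $V_i$ bits. Put $J_i=V_{i+1}$ if $X_0=0$, and $J_i=1$ if $X_0=1$. The files are
\[
Y_i=(X',J_i,V_i,Z_i),
\]
padded to $F$ bits.

The plan $S_i=V_{d_i}+2\cl{\log n}$ is independent of $X$. It satisfies \eqref{kraft}, because for fixed $x$ there are at most $2^v$ files for each of the $n^2$ pairs $(j,v)$. Hence
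\begin{equation}\label{Bup}
\B\le K(n+1)/2+2K\cl{\log n}.
\end{equation}

Take any code with finite average length, and let $d=(1,\ldots,K)$. Put $L_i=|C_i|$ and $e_i=\E L_i-(n+1)/2$. A subscript $k\in\{0,1\}$ on $\E$, $H$ or $I$ denotes conditioning on $X_0=k$. By privacy, this conditioning does not change the law of $C^K$.

Given $(X,W,C^{i-1})$, a file with $V_i=v$ has probability at most $2^{-v}$, by causality. So \eqref{kraft2} gives $\E_k2^{V_i-L_i}\le1$. Jensen's inequality then gives $e_i\ge0$. Since $|t|\le t+2^{-t}$ for every integer $t$, we also have
\[
\E_k|L_i-V_i|\le e_i+1 .
\]
Let $\bar e$ be the mean of $e_2,\ldots,e_K$, and put $\Delta=\cl{\bar e}+1$. Define $\hat L_i=\cl{L_i/\Delta}$ and $\hat V_i=\cl{V_i/\Delta}$. An integer variable $D$ satisfies $H(D)\le\log3+\E|D|$, by Gibbs' inequality for the law $2^{-|j|}/3$. Therefore
\[
H_k(\hat L_i-\hat V_i)\le\theta_i:=\log3+1+\frac{e_i+1}\Delta,
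\]
and $\sum_{i\ge2}\theta_i\le(K-1)\log12$.

Given $X_0=1$, the variable $V_i$ is independent of $C^{i-1}$. Each value of $\hat V_i$ has probability at most $\Delta/n$. Thus
\[
H_0(\hat L_i|C^{i-1})=H_1(\hat L_i|C^{i-1})\ge\log(n/\Delta)-\theta_i .
\]
Given $X_0=0$ and $i\ge2$, the variable $V_i=J_{i-1}$ is a function of $(W,C^{i-1})$. So $H_0(\hat L_i|W,C^{i-1})\le\theta_i$, and
\[
I_0(W;C_i|C^{i-1})\ge\log(n/\Delta)-2\theta_i .
\]
Moreover, $X'$ is a function of $(W,C^K)$, and given $X_0=0$ it is independent of $C^K$. Hence $H_0(W|C^K)\ge\log(m/2)$. By the chain rule,
\begin{align*}
\log T&=H_0(W|C^K)+\sum_iI_0(W;C_i|C^{i-1})\\
&\ge\log\frac m2+(K-1)\log\frac n{144\Delta}.
\end{align*}
It follows that
\[
\bar e\ge\Delta-2\ge\frac n{144}\Big(\frac m{2T}\Big)^{1/(K-1)}-2 .
\]
The average length is at least $K(n+1)/2+(K-1)\bar e$. Combining this with \eqref{Bup} proves the theorem. \qed

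\end{document}
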